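\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\ww}{w}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\pr}{pr}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Algebraic network reconstruction under noise\\ of unknown size and distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the signed wiring diagram of a monotone discrete dynamical system on $[0,1]^n$ can be recovered from inputs and outputs measured with arbitrarily large independent errors. From the data we construct an ideal that, with probability 1, is eventually the prime ideal of the true diagram. The error distributions are arbitrary and unknown, and the sampling distribution is any unknown distribution of full support. Harrington, Stillman and Veliz-Cuba obtained this conclusion for errors with a small known bound. We prove that their ideal needs on the order of $\sqrt{n2^n}$ observations even without noise, whereas for bounded in-degree a variant of ours needs $O(\log n)$, which is optimal.
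\end{abstract}

\section{Introduction}

Gene networks and stage-structured populations are often modeled by iterating a map $f=(f_1,\ldots,f_n):X^n\to X^n$. The wiring diagram of $f$ records which variables each $f_j$ depends on, and whether they act as activators or as repressors. Network reconstruction asks for this diagram when all that is available is a list of measured transitions $(p,f(p))$.

For finite $X$, the minimal diagrams compatible with the data are the minimal primes of an ideal \cite{JLSS,VC}, and data sets that leave only one such diagram are studied in \cite{DFRSV,VND}. Harrington, Stillman and Veliz-Cuba \cite{HSV} extended the method to $X=[0,1]$ and continuous monotone $f_j$. Their ideal has one generator for each pair of observations whose outputs are far enough apart. Their main theorem \cite[Theorem 4.7]{HSV} says that, under uniform sampling, this ideal is eventually the ideal of the true diagram, provided that the errors in inputs and outputs obey known and sufficiently small bounds. The theorem gives no rate, and it does not apply to Gaussian errors of any variance.

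Two lines of statistical work are close to this problem. Gamarnik and Gaudio \cite{GG} find the variables of a sparse increasing function from essentially $\log n$ noisy samples. They assume uniform sampling, so that an irrelevant variable is independent of the output. Gassiat, Le Corff and Leh\'ericy \cite{GLL} showed that a light-tailed random vector can be separated from completely unknown noise with two independent blocks, if the vector satisfies a dependence condition; its support is estimated in \cite{CGL}. Their corollary on regression requires a function that is injective on an open set, which a continuous real function of two or more variables never is. (See \cite{SH} for earlier work with one variable.) Moreover, the dependence condition fails under uniform sampling as soon as one variable is irrelevant, and irrelevant variables are exactly what we need to detect.

We study the following problem. Points $p$ are drawn from an unknown distribution of full support on $[0,1]^n$. The coordinates of $p$, and the value $f_j(p)$, are then observed with additive errors of unknown distribution. Can the diagram still be found? Our main result, Theorem~\ref{thm:main}, says that it can whenever the errors are independent of each other and of $p$. They need not be small, bounded, centered or integrable, and no replicate measurements are used. A small arbitrary error of the kind treated in \cite{HSV} may be added on top. In this generality the data do not determine the distribution of the noiseless observations. We show instead that no alternative explanation of the data can shorten the range of a relevant variable, and that this is enough to exclude every false diagram.

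We also determine how much data is needed. For the ideal of \cite{HSV} we find the limit law of the number of noiseless observations required, which is of order $\sqrt{n2^n}$ (Theorem~\ref{thm:pairs}). In contrast, given a bound on the in-degree and a lower bound on the sampling distribution, $O(\log n)$ observations suffice under unknown noise, and the input errors may then be arbitrarily correlated with one another (Theorem~\ref{thm:log}).

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:alg} contains the algebra and the analysis of the ideal of \cite{HSV}. We prove the main theorem in Section~\ref{sec:main}, treat large sparse networks in Section~\ref{sec:select}, and conclude in Section~\ref{sec:conc}.

\section{Preliminaries}\label{sec:pre}

The edges entering a node depend only on the coordinate function of that node. We therefore fix one continuous function $h:[0,1]^n\to[0,1]$ and use the terminology of \cite{HSV}.

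\begin{definition}
The function $h$ is \emph{monotone} if, for each $i$, it is either nondecreasing in $x_i$ everywhere or nonincreasing in $x_i$ everywhere. A \emph{local wiring diagram}, or \emph{diagram}, is a set $w$ of pairs $(x_i,s_i)$ with $s_i\in\{1,-1\}$ and no repeated variable. The set of indices occurring in $w$ is $\var(w)$. The diagram $\ww(h)$ consists of the variables on which $h$ depends, with sign $1$ if $h$ increases and sign $-1$ if $h$ decreases.
\end{definition}

From now on $h$ is continuous and monotone. Points of $\R^{n+1}$ are written $z=(z_0,z_1,\ldots,z_n)$, where $z_0$ is the output. The graph of $h$ is
\[ \Gamma=\{(h(p),p):p\in[0,1]^n\}. \]
The \emph{sampling distribution} is the distribution of the input $p$. It has \emph{full support} if it gives positive probability to every nonempty open subset of the cube. In that case the distribution $\mu$ of $(h(p),p)$ has support $\Gamma$.

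We will need a notion of monotonicity for sets that are not graphs. For sets $A,B\subseteq\R^{n+1}$ let $A\pm B=\{a\pm b:a\in A,\ b\in B\}$.

\begin{definition}
For a diagram $w$, consider the open cone
\[ O_w=\{d\in\R^{n+1}: d_0<0 \text{ and } s_id_i>0 \text{ for all }(x_i,s_i)\in w\}. \]
A set $K\subseteq\R^{n+1}$ \emph{obeys} $w$ if $(K-K)\cap O_w=\emptyset$. A probability measure obeys $w$ if its support does.
\end{definition}

That is, the output never drops between two points of $K$ when every variable of $w$ moves strictly in the direction of its sign. Note that if $z_i$ is constant on $K$, then $K$ vacuously obeys every diagram that involves $x_i$.

\begin{lemma}\label{lem:graph}
If $w\supseteq\ww(h)$, then $\Gamma$ obeys $w$. Otherwise there is $d\in(\Gamma-\Gamma)\cap O_w$ such that $d_i=s_i$ for each $(x_i,s_i)\in w$ for which $h$ is independent of $x_i$.
\end{lemma}

\begin{proof}
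The first statement follows by changing one coordinate at a time. For the second, choose $(x_j,\sigma)\in\ww(h)\setminus w$. There are $p,p'$ that differ only in coordinate $j$ and satisfy $h(p')<h(p)$. By continuity we may take them in the interior of the cube. Necessarily $\sgn(p'_j-p_j)=-\sigma$, and this equals $s_j$ if $j\in\var(w)$. For every other $i\in\var(w)$, move $p'_i$ in the direction $s_i$ by an amount small enough to keep $h(p')<h(p)$. Finally, for each $i\in\var(w)$ on which $h$ does not depend, reset $p_i,p'_i\in\{0,1\}$ so that $p'_i-p_i=s_i$. Then $d=(h(p')-h(p),p'-p)$ is as required.
\end{proof}

\section{Algebraic approach and the cost of comparing pairs}\label{sec:alg}

We work in $\mathbb{Q}[x_1,\ldots,x_n]$. Each diagram has a prime ideal, as in \cite{VC,HSV}, and a polynomial that we use to exclude it.

\begin{definition}
For a diagram $w$ let
\[ \I_w=\langle x_i-s_i:(x_i,s_i)\in w\rangle,\qquad G_w=\prod_{(x_i,s_i)\in w}(x_i+s_i). \]
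For $V\subseteq\{1,\ldots,n\}$, a \emph{false diagram on $V$} is a diagram $w$ with $\var(w)=V$ and $w\not\supseteq\ww(h)$.
\end{definition}

\begin{proposition}\label{prop:gen}
Let $V\supseteq\var(\ww(h))$. The polynomials $G_w$, for $w$ a false diagram on $V$, generate $\I_{\ww(h)}$, and no proper subset of them does.
\end{proposition}

\begin{proof}
If $w$ is false, then $s_j=-\sigma$ for some $(x_j,\sigma)\in\ww(h)$, so $x_j-\sigma$ divides $G_w$. Conversely, fix $(x_j,\sigma)\in\ww(h)$. Every diagram $w$ with $\var(w)=V$ and $s_j=-\sigma$ is false. Since $\sum_{s=\pm1}s(x+s)=2$, summing over these diagrams gives
\[ \sum_w\Big(\prod_{i\in V\setminus\{j\}}s_i\Big)G_w=2^{|V|-1}(x_j-\sigma). \]
Lastly, at a point with $x_i=s_i$ for all $(x_i,s_i)\in w$, the polynomial $G_w$ is nonzero and all the other generators vanish. So $G_w$ cannot be omitted.
\end{proof}

Let $D$ consist of $N$ noiseless observations. The ideal of \cite{HSV} is
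\[ \I_D=\Big\langle\prod_{p_i\ne p'_i}\big(x_i+\sgn(p'_i-p_i)\big): p,p'\text{ sampled},\ h(p')<h(p)\Big\rangle. \]
Under uniform sampling there are almost surely no ties among the inputs. Each generator is then $G_w$ for a false diagram $w$ on $\{1,\ldots,n\}$, and we say that the pair $\{p,p'\}$ \emph{refutes} $w$. By Proposition~\ref{prop:gen}, $\I_D=\I_{\ww(h)}$ exactly when all of these false diagrams have been refuted. Let $N^*$ be the first $N$ at which this happens. Theorem 3.6 of \cite{HSV} states that $N^*$ is finite. We now find its asymptotic distribution.

Fix a continuous monotone $g:[0,1]^k\to[0,1]$ that depends on all its $k\ge1$ variables. For each $s\in\{1,-1\}^k$ other than the sign vector of $\ww(g)$, put
\[ q_s=\Pr\big(g(p')<g(p),\ \sgn(p'-p)=s\big), \]
where $p,p'$ are independent and uniform on $[0,1]^k$. By Lemma~\ref{lem:graph} and continuity, $q_s>0$. Let $q$ be the least of these numbers and let $r$ be the number of $s$ attaining it.

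\begin{theorem}\label{thm:pairs}
Let $h(x)=g(x_1,\ldots,x_k)$ on $[0,1]^n$, sampled uniformly and without noise, and put $M=2^{n-k}$. For every real $c$,
\[ \lim_{n\to\infty}\Pr\Big(\frac{q\,(N^*)^2}{M}-\log(rM)\le c\Big)=\exp(-e^{-c}). \]
In particular, $N^*/\sqrt{n2^n}$ converges in probability to $\sqrt{(\log 2)/(2^kq)}$.
\end{theorem}

\begin{proof}
We use Suen's inequality \cite{Suen}, \cite[Theorem 8.7.1]{AS}. Let $(A_e)$ be finitely many events indexed by the vertices of a graph, such that any two disjoint subfamilies with no edge between them are independent. Then
\[ \Big|\frac{\Pr(\text{no }A_e\text{ occurs})}{\prod_e(1-\Pr A_e)}-1\Big|\le \exp(Y)-1, \]
where, summing over ordered pairs of adjacent vertices,
\[ Y=\sum_{e\sim e'}\big(\Pr(A_e\cap A_{e'})+\Pr A_e\Pr A_{e'}\big)\prod_{l\sim e\text{ or }l\sim e'}(1-\Pr A_l)^{-1}. \]

Take $N=\lfloor (M(\log(rM)+c)/q)^{1/2}\rfloor$, so that $N=O(\sqrt n\,2^{n/2})$. For a false diagram $w$ write $q_w=q_s$, where $s$ lists the first $k$ signs of $w$. A pair refutes $w$ with probability $2q_w/M$, and it refutes at most one diagram.

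Fix $j\ge 1$ and a set $F$ of $j$ false diagrams. For an unordered pair $e$ of observations, let $A_e$ be the event that $e$ refutes a member of $F$. Its probability is $\beta=\sum_{w\in F}2q_w/M=O(2^{-n})$. Declare two pairs adjacent if they share one observation. The event $A_e$ allows at most $2j$ patterns for the signs of the last $n-k$ coordinate differences. If $u,u',u''$ are independent and uniform on $[0,1]$, any prescribed signs of $u'-u$ and $u''-u$ have probability at most $1/3$. So $\Pr(A_e\cap A_{e'})\le4j^23^{-(n-k)}$ for adjacent pairs, and
\[ Y\le N^3\big(4j^23^{-(n-k)}+\beta^2\big)(1-\beta)^{-3N}\to0, \]
because $2^{3/2}<3$ and $N\beta\to0$. Hence, uniformly in $F$,
\[ \Pr(\text{no member of $F$ is refuted})=(1+o(1))(1-\beta)^{\binom N2}=(1+o(1))\prod_{w\in F}a_w, \]
where $a_w=\exp(-q_wN^2/M)$.

Each of the $rM$ diagrams with $q_w=q$ has $a_w=(1+o(1))e^{-c}/(rM)$. Each $s$ with $q_s>q$ contributes $O(M^{1-q_s/q})=o(1)$ to $\sum_wa_w$. Thus $\sum_wa_w\to e^{-c}$ and $\max_wa_w\to0$. It follows that the $j$th factorial moment of the number of unrefuted false diagrams tends to $e^{-cj}$. This number therefore converges in distribution to a Poisson variable of mean $e^{-c}$. It is zero exactly when $N^*\le N$.
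\end{proof}

\begin{example}
For $h(x)=x_1$ we have $q=1/2$, so $N^*\sim\sqrt{n2^n\log2}$. At $n=100$ this expression is about $10^{16}$.
\end{example}

\begin{remark}\label{rem:pairs}
The ideal $\I_{\epsilon,D}$ used for noisy data in \cite{HSV} also needs exponentially many observations. Under uniform sampling, each of its generators almost surely has a factor $x_i-1$, $x_i+1$ or $x_i^2-1$ for every $i$. So it is nonzero at no more than one point of $\{1,-1\}^n$. For nonconstant $h$, equality with $\I_{\ww(h)}$ then forces $\binom N2\ge2^{n-1}$, and hence $N>2^{n/2}$.
\end{remark}

\section{Network reconstruction with arbitrary noise}\label{sec:main}

We now let the data $D$ consist of the points
\begin{equation}\label{eq:model}
\big(h(p^j)+\eta^j,\ p^j+\xi^j\big)+\zeta^j,\qquad j=1,\ldots,N.
\end{equation}
The triples $(p^j,\eta^j,\xi^j)$ are independent copies of $(p,\eta,\xi)$, where the \emph{random noise} $(\eta,\xi)\in\R\times\R^n$ is independent of $p$. The \emph{perturbations} $\zeta^j$ may depend on everything else and are only required to satisfy $\|\zeta^j\|_\infty\le\epsilon$, for a known $\epsilon\ge0$. The setting of \cite{HSV} corresponds to $\eta=0$, $\xi=0$. The case of purely random noise is $\epsilon=0$.

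Let $\kappa$ be the distribution of $(\eta,\xi)$. An unperturbed observation has distribution $\rho=\mu*\kappa$. We write $\rho_D$ for the empirical distribution of $D$. In this section the sampling distribution has full support.

\begin{example}
Let $n=2$ and $h=x_1$, and let $p$ have density $1+\frac12(2x_1-1)(2x_2-1)$. Let $\eta,\xi_1$ be independent standard normals and let $\xi_2=0$. However large a margin is used for the outputs, every diagram on $\{1,2\}$ is eventually refuted by some pair. So comparing pairs gives the unit ideal. Regression fails too. Given both observed inputs, the expected output is strictly increasing in the second one, which suggests an edge from $x_2$ that does not exist.
\end{example}

Instead of pairs, we compare the whole data set with candidate distributions. Suppose that the coordinates $0,1,\ldots,n$ are partitioned into \emph{blocks}. For a probability measure $\nu$, let $\bar\nu$ be the product of its marginals on the blocks, and let $\Phi_\nu(t)=\int e^{\mathrm{i}t\cdot z}\,d\nu(z)$. Let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure on $\{t\in\R^{n+1}:\|t\|_1\le1\}$.

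\begin{definition}
For a probability measure $\nu$ and a class $\mathcal C$ of probability measures, define
\[ \Delta(\rho,\nu)=\|\Phi_\rho\Phi_{\bar\nu}-\Phi_\nu\Phi_{\bar\rho}\|,\qquad \Delta(\rho,\mathcal C)=\inf_{\nu\in\mathcal C}\Delta(\rho,\nu). \]
We say that a compactly supported $\nu$ \emph{mimics} $\mu$ if $\mu*\bar\nu=\nu*\bar\mu$.
\end{definition}

For two blocks, $\Delta^2$ is essentially the contrast function of \cite{GLL}, and the cancellation of the noise in part (1) of the next lemma comes from that paper.

\begin{lemma}\label{lem:contrast}
Suppose that there are $\ell$ blocks and that $\kappa=\bar\kappa$.

(1) For compactly supported $\nu$ we have
\begin{equation}\label{eq:cancel}
\Phi_\rho\Phi_{\bar\nu}-\Phi_\nu\Phi_{\bar\rho}=\Phi_\kappa\cdot(\Phi_\mu\Phi_{\bar\nu}-\Phi_\nu\Phi_{\bar\mu}),
\end{equation}
and $\Delta(\rho,\nu)=0$ if and only if $\nu$ mimics $\mu$.

(2) For $u>0$, with probability at least $1-(\ell+1)e^{-Nu^2/2}$, all probability measures $\nu$ satisfy
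\[ |\Delta(\rho_D,\nu)-\Delta(\rho,\nu)|\le(\ell+1)(N^{-1/2}+u+\epsilon). \]
\end{lemma}

\begin{proof}
(1) Identity \eqref{eq:cancel} holds because $\bar\rho=\bar\mu*\bar\kappa=\bar\mu*\kappa$. The factor $\Phi_\kappa$ is nonzero near the origin. The other factor is the Fourier transform of the compactly supported signed measure $\mu*\bar\nu-\nu*\bar\mu$. It is analytic, so it vanishes near the origin only if this measure is zero.

(2) Put $R=\Phi_{\rho_D}-\Phi_\rho$. For a block $S$, let $t_S$ be $t$ with the coordinates outside $S$ set to zero. Characteristic functions have modulus at most 1, so the difference to be bounded is at most $\|R(t)\|+\sum_S\|R(t_S)\|$. Consider any one of these $\ell+1$ norms. Deleting the perturbations changes it by at most $\epsilon$, since $\|t\|_1\le1$. After that, its square has expectation at most $1/N$, and replacing one observation changes the norm by at most $2/N$. McDiarmid's inequality \cite{McD} says that a function of $N$ independent variables, which changes by at most $c$ when one variable changes, exceeds its mean by $u$ with probability at most $\exp(-2u^2/(Nc^2))$. We take $c=2/N$ and apply a union bound.
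\end{proof}

For the rest of this section the blocks are single coordinates. Thus $\kappa=\bar\kappa$ means that $\eta,\xi_1,\ldots,\xi_n$ are independent. The difficulty is that $\mu$ can be mimicked by measures that obey false diagrams.

\begin{example}\label{ex:mimic}
Let $n=2$ and $h=x_1$, with uniform sampling, and let $\nu$ be the distribution of $(p_1,p_1,0)$. Then $\mu$ is the convolution of $\nu$ with a product measure, so $\nu$ mimics $\mu$. It attributes all the variation in $x_2$ to noise. It also obeys all four diagrams on $\{1,2\}$. Here $\Phi_\mu$ vanishes whenever $t_2=2\pi$, so the dependence condition of \cite{GLL} fails.
\end{example}

The next proposition shows that a relevant variable cannot be collapsed in this way, even in part. For a compact set $K$, let $K_i$ be its projection to coordinate $i$, and call $\max K_i-\min K_i$ its \emph{$i$th width}. As in \cite{GLL}, we compare zeros of Laplace transforms. The first step of the proof is similar to the geometric criteria in \cite[Section 5]{CGL}, but it is applied to one coordinate at a time, and no dependence condition is imposed on $\nu$.

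\begin{proposition}\label{prop:width}
If $\nu$ mimics $\mu$ and $h$ depends on $x_i$, then the $i$th width of the support of $\nu$ is at least 1.
\end{proposition}

\begin{proof}
For a compactly supported measure $\lambda$, let $L_\lambda(t)=\int e^{t\cdot z}\,d\lambda(z)$, an entire function of the complex variable $t$. Let $\mu_j,\nu_j$ denote the marginals on coordinate $j$. The hypothesis says that
\begin{equation}\label{eq:laplace}
L_\mu(t)\prod_{j=0}^nL_{\nu_j}(t_j)=L_\nu(t)\prod_{j=0}^nL_{\mu_j}(t_j),\qquad t\in\mathbb C^{n+1}.
\end{equation}

First, we claim that for each $\tau\in\mathbb C$, the function $L_\mu$ is not identically zero on the hyperplane $t_i=\tau$. Let $\pr$ be the projection that deletes coordinate $i$. Choose a line parallel to the $x_i$-axis on which $h$ is not constant. On this line $h$ is continuous and monotone. It takes uncountably many values, and only countably many of them are taken more than once. Hence some $z^*\in\Gamma$ is the only point of $\Gamma$ with projection $\pr(z^*)$. By compactness, $\pr(z^*)$ has an open neighborhood $U$ such that
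\[ |\tau|\,|z_i-z_i^*|<1\quad\text{for all }z\in\Gamma\cap\pr^{-1}(U). \]
On this set $e^{\tau(z_i-z_i^*)}$ has positive real part. The set has positive $\mu$-measure, since $z^*$ lies in the support of $\mu$. So the image of the complex measure $e^{\tau z_i}d\mu(z)$ under $\pr$ gives nonzero mass to $U$. The Laplace transform of this image is the restriction of $L_\mu$ to the hyperplane, and the claim follows.

Second, we show that every zero $\tau$ of $L_{\mu_i}$ is a zero of $L_{\nu_i}$ of at least the same order. A product of nonzero entire functions is nonzero. By the claim, we can therefore fix the values $t_j$, $j\ne i$, so that $L_\mu(t)\prod_{j\ne i}L_{\nu_j}(t_j)\ne0$ at $t_i=\tau$. As a function of $t_i$, the left side of \eqref{eq:laplace} then vanishes at $\tau$ to the same order as $L_{\nu_i}$. The right side vanishes at least to the order of $L_{\mu_i}$.

Third, we count zeros using a theorem of Titchmarsh \cite{Tit}. It states that if $\phi$ is integrable and $[a,b]$, with $a<b$, is the smallest interval outside which $\phi$ vanishes almost everywhere, then the number of zeros of $\int e^{\tau x}\phi(x)\,dx$ in $|\tau|\le R$, counted with multiplicity, is asymptotic to $(b-a)R/\pi$. Convolve $\mu_i$ and $\nu_i$ with the uniform distribution on $[0,1]$. This gives both a density, multiplies both transforms by the same function, and adds 1 to both widths. By the second step, the width of $\nu_i$ is at least the width of $\mu_i$, which is 1.
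\end{proof}

We now pass from widths to diagrams. The support of a convolution of compactly supported probability measures is the sum of their supports. So if $\nu$ mimics $\mu$, its support $K$ satisfies
\begin{equation}\label{eq:sum}
\Gamma+(K_0\times\cdots\times K_n)=K+(\Gamma_0\times\cdots\times\Gamma_n).
\end{equation}

\begin{proposition}\label{prop:rigid}
Let $K$ be a nonempty compact set satisfying \eqref{eq:sum}, with widths $b_0,\ldots,b_n$, and suppose that $K$ obeys $w$. Assume that for each $i\in\var(w)$ we have $b_i>0$, and that $b_i\ge1$ if moreover $h$ depends on $x_i$. Then $w\supseteq\ww(h)$.
\end{proposition}

\begin{proof}
Let $a_0,\ldots,a_n$ be the widths of $\Gamma$, so $a_i=1$ for $i\ge1$. We first show that $b_0\ge a_0$. Let $c=(\min K_1,\ldots,\min K_n)$, and consider the points on each side of \eqref{eq:sum} whose last $n$ coordinates equal $c$. Comparing their output coordinates gives
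\[ h(0)+K_0=\{y:(y,c)\in K\}+\Gamma_0. \]
The left side is nonempty. Hence $K_0$ contains a translate of $\Gamma_0$, and $b_0\ge a_0$.

Taking the difference set of each side of \eqref{eq:sum}, we get
\begin{equation}\label{eq:diff}
(\Gamma-\Gamma)+\prod_{i=0}^n(K_i-K_i)=(K-K)+\prod_{i=0}^n(\Gamma_i-\Gamma_i).
\end{equation}
Suppose that $w\not\supseteq\ww(h)$, and let $d$ be the vector given by Lemma~\ref{lem:graph}. Put $s_0=-1$ and $J=\{0\}\cup\var(w)$. Define $v_i=s_ib_i$ for $i\in J$ and $v_i=0$ otherwise, so that $v_i\in K_i-K_i$ for all $i$. By \eqref{eq:diff}, $d+v=d'+v'$ with $d'\in K-K$ and $|v'_i|\le a_i$. Thus
\[ s_id'_i\ge s_id_i+b_i-a_i\qquad\text{for } i\in J. \]
If $i=0$ or $h$ depends on $x_i$, then $s_id_i>0$ and $b_i\ge a_i$. For the other $i\in J$ we have $s_id_i=1=a_i$ and $b_i>0$. In both cases $s_id'_i>0$. So $d'\in(K-K)\cap O_w$, which contradicts the assumption that $K$ obeys $w$.
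\end{proof}

Together, the two propositions say that a measure mimicking $\mu$ can obey a false diagram only by collapsing an irrelevant variable to a single point. We therefore begin by discarding all variables that can be collapsed.

Let $\M$ be the space of probability measures on $[0,1]^{n+1}$, which is compact in the weak topology. Let $\mathcal E_i\subseteq\M$ consist of the measures under which $z_i$ has variance zero, and let $\M_w\subseteq\M$ consist of those that obey $w$. These classes are nonempty and compact. For $\M_w$, note that $\nu$ obeys $w$ exactly when $\nu\otimes\nu$ gives mass zero to the open set $\{(z,z'):z'-z\in O_w\}$, and this is preserved by weak limits. By dominated convergence $\Delta(\rho,\cdot)$ is continuous on $\M$, so its infimum over each class is attained.

\begin{definition}\label{def:J}
Let $\theta_N=(n+2)(2N^{-1/3}+\epsilon)$. A class $\mathcal C$ \emph{fits} the data $D$ if $\Delta(\rho_D,\mathcal C)\le\theta_N$. Let $V_D$ be the set of $i\in\{1,\ldots,n\}$ such that $\mathcal E_i$ does not fit $D$. Define the ideal
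\[ \mathcal J_{\epsilon,D}=\big\langle G_w:\ \var(w)=V_D\text{ and }\M_w\text{ does not fit }D\big\rangle. \]
\end{definition}

Like the ideals of \cite{HSV}, this one is generated by products of the linear polynomials $x_i\pm1$. It depends only on $D$ and $\epsilon$.

\begin{theorem}\label{thm:main}
Let $h:[0,1]^n\to[0,1]$ be continuous and monotone. Let $D$ be given by \eqref{eq:model}, where the sampling distribution has full support and $\eta,\xi_1,\ldots,\xi_n$ are independent with arbitrary distributions. If $\epsilon=0$, then with probability 1,
\[ \mathcal J_{\epsilon,D}=\I_{\ww(h)}\quad\text{for all sufficiently large }N. \]
The same holds for all $\epsilon<\epsilon_0$, where $\epsilon_0>0$ depends on $h$ and on the distributions of $p$, $\eta$ and $\xi$. For large $N$, the probability that the two ideals differ is at most $(n+2)\exp(-N^{1/3}/2)$.
\end{theorem}

\begin{proof}
We test closed classes with a shrinking threshold, a standard device (see \cite{DP}). Let $\gamma$ be the least positive value of $\Delta(\rho,\mathcal C)$ among the finitely many classes $\mathcal E_i$ and $\M_w$, with $\gamma=1$ if there is none. Put $\epsilon_0=\gamma/(2n+4)$. For $\epsilon<\epsilon_0$ and large $N$ we have $2\theta_N<\gamma$. Apply Lemma~\ref{lem:contrast}(2) with $\ell=n+1$ and $u=N^{-1/3}$. Outside an event of probability at most $(n+2)\exp(-N^{1/3}/2)$,
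\[ |\Delta(\rho_D,\mathcal C)-\Delta(\rho,\mathcal C)|\le\theta_N\quad\text{for every class }\mathcal C. \]
These probabilities are summable in $N$. By the Borel--Cantelli lemma, it suffices to prove that the ideals are equal when this inequality holds and $2\theta_N<\gamma$. In that case one of our classes $\mathcal C$ fits $D$ if and only if $\Delta(\rho,\mathcal C)=0$. By compactness and Lemma~\ref{lem:contrast}(1), this happens if and only if $\mathcal C$ contains a measure that mimics $\mu$.

If $h$ depends on $x_i$, then no measure in $\mathcal E_i$ mimics $\mu$, by Proposition~\ref{prop:width}. Hence $V_D\supseteq\var(\ww(h))$.

Now let $\var(w)=V_D$. If $w\supseteq\ww(h)$, then $\mu\in\M_w$ by Lemma~\ref{lem:graph}, so $\M_w$ fits. Conversely, suppose that $\M_w$ fits, and let $\nu\in\M_w$ mimic $\mu$. Its support satisfies \eqref{eq:sum}; let $b_i$ be its widths. For $i\in V_D$ the class $\mathcal E_i$ does not fit, so $\nu\notin\mathcal E_i$ and $b_i>0$. If $h$ depends on $x_i$, then $b_i\ge1$ by Proposition~\ref{prop:width}. Proposition~\ref{prop:rigid} now gives $w\supseteq\ww(h)$.

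The generators of $\mathcal J_{\epsilon,D}$ are therefore exactly the $G_w$ with $w$ a false diagram on $V_D$. By Proposition~\ref{prop:gen}, they generate $\I_{\ww(h)}$.
\end{proof}

Applying the theorem to $f_1,\ldots,f_n$ recovers the whole signed network. Some restriction on $\epsilon$ is unavoidable, since a perturbation can replace $h$ by any function within distance $\epsilon$. The following examples show the role of the other hypotheses.

\begin{example}
The output error must be independent of the input errors. Let $n=1$, and let $p,p'$ be independent and uniform on $[0,1]$. The function $h=x_1$ with $(\eta,\xi)=(1-p',p')$ gives the observation $(1+p-p',p+p')$. The function $h=1-x_1$ with $(\eta,\xi)=(p',p')$ gives $(1-p+p',p+p')$. These have the same distribution.
\end{example}

\begin{example}
The shape of the support matters. Let $U,U_1,U_2$ be independent and let $\eta=0$. Consider the two systems
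\[ h=x_1,\ \ p=(U,U+U_2),\ \ \xi=(U_1,0)\qquad\text{and}\qquad h=x_2,\ \ p=(U+U_1,U),\ \ \xi=(0,U_2). \]
Both give the observation $(U,U+U_1,U+U_2)$. If the three variables are uniform on $[0,1/2]$, the inputs fill parallelograms in $[0,1]^2$. So a support with nonempty interior is not enough. If they are standard normal, the inputs have full support in $\R^2$. So the theorem does not extend to unbounded state spaces. This last case is an instance of the classical Gaussian obstruction \cite{Rei}.
\end{example}

\section{Selection of wiring diagrams in large networks}\label{sec:select}

In applications $n$ is often large while each node has few regulators. We show that the diagram can then be selected from $O(\log n)$ observations. In this section there are two blocks, the output and the vector of all inputs. Thus we assume only that $p$, $\eta$ and $\xi$ are independent, and the joint distribution of $\xi_1,\ldots,\xi_n$ is arbitrary. In exchange we need a quantitative form of full support, similar to the standardness condition used in support estimation \cite{CGL}.

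\begin{definition}
Let $m\ge1$. A distribution on $[0,1]^T$ is \emph{$m$-thick} if every closed axis-parallel subcube of side $r\in(0,1/2]$ has probability at least $r^{m|T|}$.
\end{definition}

The uniform distribution is 1-thick. A density bounded below by $c^{|T|}$, with $0<c\le1$, is $m$-thick for $m=1+\log_2(1/c)$. Thick distributions have full support. Since the subcubes are closed, the $m$-thick distributions form a weakly compact set.

Fix a bound $k\ge1$ on the in-degree. A \emph{window} is a set $T\subseteq\{1,\ldots,n\}$ of size $\min(2k,n)$. A superscript $T$ denotes the marginal on the coordinates $\{0\}\cup T$, and $\Delta$ is computed in these coordinates. For $\var(w)\subseteq T$, let $\M_w^T$ be the compact class of probability measures on $[0,1]\times[0,1]^T$ that obey $w$ and have an $m$-thick marginal on $[0,1]^T$.

\begin{definition}
Given $\alpha\in(0,1)$, let
\[ u=\sqrt{2\log(3n^{2k}/\alpha)/N},\qquad\theta=3(N^{-1/2}+u+\epsilon). \]
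A diagram $w$ is \emph{admissible} if $|w|\le k$ and $\Delta(\rho_D^T,\M_w^T)\le\theta$ for every window $T\supseteq\var(w)$. Define the ideal
\[ \mathcal K_D=\bigcap_{w\text{ admissible}}\I_w. \]
\end{definition}

The \emph{strength} of $x_i$ is the maximum of $|h(p)-h(p')|$ over points that differ only in coordinate $i$. Moduli of continuity refer to the norm $\|\cdot\|_\infty$.

\begin{theorem}\label{thm:log}
Fix $k,m,B\ge1$, $\beta>0$ and a modulus of continuity $\omega$. There are $C,\epsilon_0>0$, depending on these but not on $n$, with the following property. Let $D$ be given by \eqref{eq:model}, and suppose that

(1) $h$ is monotone, has modulus of continuity $\omega$, and depends on at most $k$ variables, each of strength at least $\beta$;

(2) the marginal of the sampling distribution on every window is $m$-thick;

(3) $p$, $\eta$, $\xi$ are independent, and each of $|\eta|,|\xi_1|,\ldots,|\xi_n|$ exceeds $B$ with probability at most $1/(8k+4)$.

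\noindent If $\epsilon\le\epsilon_0$ and $N\ge C\log(2n/\alpha)$, then with probability at least $1-\alpha$, $\ww(h)$ is the unique minimal admissible diagram and $\mathcal K_D=\I_{\ww(h)}$.
\end{theorem}

The tail bound in (3) holds for any noise distribution once $B$ is large enough. The construction of $\mathcal K_D$ does not use $B$, $\beta$ or $\omega$.

\begin{proof}
First, we find a uniform gap. Fix a set $T$ with $1\le|T|\le2k$, and diagrams $w_0$, $w$ with variables in $T$ such that $w\not\supseteq w_0$. Let $\mathcal H$ be the set of monotone functions $g:[0,1]^T\to[0,1]$ with modulus of continuity $\omega$ and $\ww(g)=w_0$, in which every variable of $w_0$ has strength at least $\beta$. This set is closed under uniform limits, so it is compact by the Arzel\`a--Ascoli theorem. For $g\in\mathcal H$ and an $m$-thick distribution $\lambda$ on $[0,1]^T$, let $\mu'$ be the image of $\lambda$ under $p\mapsto(g(p),p)$. For $\nu\in\M_w^T$ put
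\[ E(g,\lambda,\nu)=\big\|\mathbf 1_{\{\|t\|_1\le1/B\}}\,(\Phi_{\mu'}\Phi_{\bar\nu}-\Phi_\nu\Phi_{\bar\mu'})\big\|. \]
The measure $\mu'$ depends weakly continuously on $(g,\lambda)$. So $E$ is a continuous function on a compact space.

We claim that $E$ never vanishes. If it did, then $\nu$ would mimic $\mu'$ by analyticity. Both measures have input marginals with support $[0,1]^T$. Hence the supports of $\bar\nu$ and $\bar\mu'$ are the products of the coordinate projections of the supports of $\nu$ and $\mu'$. So \eqref{eq:sum} holds for the graph of $g$ and the support of $\nu$, and all input widths equal 1. Proposition~\ref{prop:rigid} then gives $w\supseteq w_0$, a contradiction. Up to relabeling there are finitely many triples $(T,w_0,w)$. Thus $E\ge\gamma$ for all of them, where $\gamma>0$ depends only on $k,m,B,\beta,\omega$.

Second, we bound the effect of the noise. For a window $T$, the at most $2k+1$ noise coordinates indexed by $\{0\}\cup T$ all lie in $[-B,B]$ with probability at least $3/4$. Hence
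\begin{equation}\label{eq:noise}
\operatorname{Re}\Phi_{\kappa^T}(t)\ge\tfrac34\cos1-\tfrac14>\tfrac18\qquad\text{for }\|t\|_1\le1/B.
\end{equation}

Third, we pass to the data. There are at most $n^{2k}$ windows. By Lemma~\ref{lem:contrast}(2) with $\ell=2$, with probability at least $1-\alpha$ we have
\[ |\Delta(\rho_D^T,\nu)-\Delta(\rho^T,\nu)|\le\theta\quad\text{for all windows $T$ and all $\nu$}. \]
Assume this event. Let $\epsilon_0=\gamma/100$. Since $\log(3n^{2k}/\alpha)\le2k\log(2n/\alpha)$, we can choose $C$, depending only on $k$ and $\gamma$, so that $N^{-1/2}+u\le\gamma/100$. Then $2\theta<\gamma/8$.

Let $|w|\le k$. If $w\supseteq\ww(h)$, then for every window $T\supseteq\var(w)$ we have $\mu^T\in\M_w^T$ and $\Delta(\rho^T,\mu^T)=0$. So $w$ is admissible. If $w\not\supseteq\ww(h)$, choose a window $T\supseteq\var(w)\cup\var(\ww(h))$ and regard $h$ as a function on $[0,1]^T$. By \eqref{eq:cancel}, \eqref{eq:noise} and the first step, $\Delta(\rho^T,\M_w^T)\ge\gamma/8>2\theta$. So $w$ is not admissible. The admissible diagrams are thus exactly those of size at most $k$ that contain $\ww(h)$, and the intersection of their ideals is $\I_{\ww(h)}$.
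\end{proof}

Replacing $\alpha$ by $\alpha/n$, we see that $O(\log(2n/\alpha))$ transitions determine the entire network when the hypotheses hold for every $f_j$. The order $\log n$ cannot be improved.

\begin{proposition}
Let $h=x_i$ for an unknown $i\in\{1,\ldots,n\}$, where $n\ge2$. Suppose that sampling is uniform, $\xi=0$, $\epsilon=0$ and $\eta$ is standard normal. Any method that finds $\ww(h)$ with probability at least $1/2$ for every $i$ needs $N\ge6\log(n/4)$.
\end{proposition}

\begin{proof}
The Kullback--Leibler divergence between the distributions of one observation under $h=x_i$ and under $h=x_j$, $j\neq i$, is $\frac12\mathbb E(p_i-p_j)^2=\frac1{12}$. By Fano's inequality, the probability of success, averaged over $i$, is at most $(N/12+\log2)/\log n$.
\end{proof}

\begin{remark}\label{rem:ident}
Thickness is not needed for identifiability. Suppose that two systems have the same $\rho$, and that each has a sampling distribution of full support and independent $p,\eta,\xi$. By Lemma~\ref{lem:contrast}(1), their noiseless distributions mimic each other. Then \eqref{eq:sum} holds for the two graphs, and Proposition~\ref{prop:rigid}, used in both directions, shows that the two diagrams are equal.
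\end{remark}

\subsection{Computations}

The tests in Definition~\ref{def:J} can be made finite-dimensional. Round every coordinate down to a multiple of $1/N$. Rounding is monotone, so it maps each of $\mathcal E_i$ and $\M_w$ into itself. It changes $\Phi_\nu$ and $\Phi_{\bar\nu}$ by at most $1/N$ on $\{\|t\|_1\le1\}$. Theorem~\ref{thm:main} therefore remains true if we minimize only over measures on this grid and add $2/N$ to $\theta_N$. Each test is then a finite list of polynomial minimizations over simplices. We do not claim that these are fast. The ideal $\mathcal K_D$ requires at most $9^kn^{2k}$ tests, each involving at most $2k+1$ coordinates.

\section{Conclusions}\label{sec:conc}

We have shown that independent measurement errors, whatever their size and distribution, do not prevent the exact reconstruction of a monotone network on a box. The reconstruction can still be expressed by an ideal generated by products of linear polynomials. When the generators come from single pairs of observations, exponentially many observations are needed. When diagrams are tested against the whole data set, logarithmically many suffice for bounded in-degree.

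Some questions remain. The constant $C$ in Theorem~\ref{thm:log} comes from compactness, and we do not know how it depends on the edge strength and the noise level. For correlated input errors and an arbitrary sampling distribution of full support, the diagram is identifiable by Remark~\ref{rem:ident}, but our reconstruction in that case uses thickness. Finally, it would be useful to have a version of Theorem~\ref{thm:main} for data taken along a single trajectory.

\end{document}
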